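\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\Cl}{\mathcal C}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\bN}{\boldsymbol N}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\M}{\mathsf M}
\newcommand{\ee}{\mathsf e}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Infinitely divisible Markov random fields with Poisson marginal distributions on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binomial thinning along a tree produces an infinitely divisible Markov random field with Poisson marginal distributions. We extend this construction to graphs with cycles and prove that the extension is complete. Multivariate Poisson distributions are placed on cliques, subject to a combinatorial condition that prevents an event from returning to its origin. The resulting field has prescribed Poisson marginals, an exact sampling procedure, an explicit probability generating function and a sparse inverse covariance matrix. Its probability mass function is the Bethe product of the local distributions, with normalizing constant one, even on non-decomposable graphs. Conversely, every infinitely divisible Markov random field with Poisson marginals and a positive probability mass function, on any finite graph, is of this form. The converse rests on a finite criterion for the conditional independence of two components of a multivariate Poisson vector given the others. We also determine which graphs occur as conditional independence graphs.
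\end{abstract}

\textbf{Keywords}: Multivariate Poisson distributions, undirected graphical models, infinite divisibility, common shocks, conditional independence, Bethe factorization.

\section{Introduction}

A Markov random field (MRF) for counts is usually specified through conditional distributions, as in \cite{besag}, and its marginal distributions and normalizing constant are then hard to obtain. \cite{ccm} avoid this difficulty on trees. Their Theorem~1 shows that applying the thinning dynamics of \cite{mckenzie} along the edges gives a MRF whose components are Poisson with a common mean. They leave general graphs to future work. \cite{ccdm} allow unequal means, still on trees, and show that these fields belong to the common-shock family of \cite{teicher}. Equivalently, the fields are infinitely divisible. This property makes the sum of the components compound Poisson, and the aggregation and allocation methods of both papers exploit it.

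Several other works are close to our subject. \cite{wb} classify the stationary, reversible, infinitely divisible Markov chains on $\mathbb N$, and find that Poisson marginals force the thinning dynamics. \cite{dk} study MRFs with multinomial, hypergeometric and related clique marginals on decomposable graphs, and explain why their formulas generally fail on other graphs. \cite{ws} obtain autoregressive count fields with Poisson marginals by combining thinning with random selection. Edge counts of loop soups have a spatial Markov property at special intensities \citep{werner,cl}, but their marginals are not Poisson. To our knowledge, the common-shock distributions that are Markov on a given graph with cycles have not been determined.

This paper determines them, under the positivity assumption of the Hammersley--Clifford theorem. Theorem~\ref{th:rep} replaces the edges of the tree by arbitrary cliques, and binomial thinning by a random choice of the vertices to which an event spreads. It contains Theorem~1 of \cite{ccm} and Theorem~2.2 of \cite{ccdm}, and it covers graphs with chordless cycles and arbitrarily large treewidth. The probability mass function (pmf) keeps the product form it has on a tree. On graphs with cycles that form is normally only an approximation, named after Bethe; see \cite{yfw}. Theorem~\ref{th:complete} states that there are no further positive infinitely divisible examples. No symmetry, genericity or decomposability is assumed.

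The main obstacle to the converse is that conditioning on several counts does not reveal which shocks produced them, so dependences transmitted along different routes might cancel. Theorem~\ref{th:ci} shows that they cancel only when the distribution splits into a product of common-shock distributions. The hard direction is proved algebraically, from the difference equations satisfied by the pmf.

Section~\ref{s:family} presents the family, and Section~\ref{s:pgf} gives its generating function and covariance structure. Conditional independence is characterized in Section~\ref{s:ci}. Section~\ref{s:complete} establishes completeness and describes the graphs that occur. The two algebraic steps are proved in the appendices.

\section{A family of MRFs on general graphs}\label{s:family}

\subsection{Graphs and common shocks}

Let $\G=(\V,\mathcal E)$ be a simple undirected graph with $\V=\{1,\dots,d\}$. A clique is a set of pairwise adjacent vertices, not necessarily maximal.

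\begin{deff}[MRF]
A random vector $\bN=(N_v,\,v\in\V)$ is a MRF on $\G$ if $\bN_A$ and $\bN_B$ are conditionally independent given $\bN_C$ whenever $A,B,C$ are disjoint and $C$ separates $A$ from $B$ in $\G$.
\end{deff}

A pmf that factorizes over cliques defines a MRF. We call $\bN$ \emph{positive} if its pmf is positive on all of $\mathbb N^d$. A positive vector is a MRF on $\G$ if and only if any two nonadjacent components are conditionally independent given all the others \citep[Section~3.2]{lauritzen}. It therefore has a smallest such graph, its \emph{minimal graph}.

For $T\subseteq\V$, let $\one_T$ be the indicator vector and $t^T=\prod_{v\in T}t_v$. A \emph{common-shock} vector is a sum $\sum_{T\ne\emptyset}Y_T\one_T$, where the $Y_T$ are independent Poisson variables with rates $\gamma_T\ge0$. A set $T$ with $\gamma_T>0$ is a \emph{shock}. The probability generating function (pgf) is $\exp(P(t)-P(\one))$, where
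\[
P(t)=\sum_{T\neq\emptyset}\gamma_Tt^T
\]
is the \emph{rate polynomial}. It is multi-affine, that is, of degree at most one in each variable. Common-shock vectors are exactly the infinitely divisible vectors with Poisson marginals \citep{dt}. Such a vector is positive if and only if every singleton is a shock.

The pmf at $x$ equals $\mathrm e^{-P(\one)}Z_P(x)/x!$, where $x!=\prod_vx_v!$ and $Z_P(x)=x!\,[t^x]\,\mathrm e^{P(t)}$. Consider $x_v$ labelled particles of type $v$, for each $v$. By the exponential formula \citep[Chapters~II--III]{fs}, $Z_P(x)$ is the sum, over the partitions of the particles into shocks, of the product of the rates of the blocks. Here a block counts as the shock $T$ if it consists of one particle of each type in $T$.

A \emph{tilt} of $P$ is a polynomial $P(r_1t_1,\dots,r_dt_d)$ with all $r_v>0$. Tilting multiplies $Z_P(x)$ by $r^x$, so it preserves the minimal graph. In the positive case, exactly one tilt has a given vector of means $\lambda\in(0,\infty)^d$. Indeed, $\log r$ must minimize the strictly convex and coercive function $\theta\mapsto P(\mathrm e^{\theta})-\lambda\cdot\theta$.

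\subsection{Stochastic dynamics}

\begin{deff}[Local system]\label{d:system}
A local system on $\G$ with means $\lambda\in(0,\infty)^d$ consists of cliques $\Cl_1,\dots,\Cl_m$ and, for each $i$, a common-shock pmf $p_i$ on $\mathbb N^{\Cl_i}$ with means $(\lambda_v,\,v\in\Cl_i)$. Its rates are denoted by $\gamma^i_T$ and its rate polynomial by $P^i$. Two distinct vertices in a common shock of $p_i$ form a link of colour $i$. An alternating walk is a sequence $v_0,\dots,v_k$, $k\ge1$, joined by links such that successive links have different colours. The system is feedback-free if no alternating walk has $v_k=v_0$.
\end{deff}

The first and last links of such a walk may have the same colour. Our condition is thus stronger than the absence of properly coloured closed walks studied by \cite{gutin}.

A \emph{cascade from $v$} is generated as follows. For each $i$ with $v\in\Cl_i$, vertex $v$ draws a shock $T\ni v$ of $p_i$, with probability $\gamma^i_T/\lambda_v$. The other vertices of $T$ are then visited through colour $i$. Each of them makes draws in the same way, for all its colours except $i$, and so on. All draws are independent. Any two visits are joined by an alternating walk. In a feedback-free system no vertex is therefore visited twice, and the cascade stops. Let $S_v$ be the set of visited vertices, including $v$.

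We write $\pi_\lambda$ for the Poisson pmf with mean $\lambda$, and $m_v$ for the number of indices $i$ with $v\in\Cl_i$.

\begin{theorem}[Stochastic representation]\label{th:rep}
Consider a feedback-free local system on $\G$. Let $L_v\sim\mathrm{Poisson}(\lambda_v)$ and let $S_{v,1},S_{v,2},\dots$ be copies of $S_v$, $v\in\V$, all independent. Define
\begin{equation}\label{eq:rep}
\bN=\sum_{v\in\V}\ \sum_{k\le L_v:\ \min S_{v,k}=v}\one_{S_{v,k}}.
\end{equation}
Then $\bN$ is an infinitely divisible MRF on $\G$, with $N_v\sim\mathrm{Poisson}(\lambda_v)$ for every $v$, and
\begin{equation}\label{eq:bethe}
p_{\bN}(x)=\frac{\prod_{i=1}^mp_i(x_{\Cl_i})}{\prod_{v\in\V}\pi_{\lambda_v}(x_v)^{m_v-1}},\qquad x\in\mathbb N^d.
\end{equation}
Its rates satisfy $\gamma_S=\lambda_v\Pr(S_v=S)$ for every $v\in S$.
\end{theorem}

\begin{proof}
Extend each $p_i$ to $\V$ by independent Poisson$(\lambda_v)$ components. This changes neither the cascades nor the right-hand side $b(x)$ of \eqref{eq:bethe}, and now $m_v=m$. We have
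\[
x!\,b(x)=c\prod_v\lambda_v^{(1-m)x_v}\prod_iZ_{P^i}(x),\qquad \log c=(m-1)\sum_v\lambda_v-\sum_iP^i(\one).
\]
A \emph{structure} on a set of particles is an $m$-tuple of partitions, the $i$th being a partition into shocks of $p_i$. Its weight is the product of the rates of all blocks, times $\lambda_v^{1-m}$ for each particle of type $v$. Its incidence graph joins each particle to the $m$ blocks containing it. Weights are multiplicative over connected components, so the exponential formula gives
\begin{equation}\label{eq:conn}
\sum_xb(x)t^x=c\exp\widehat P(t),
\end{equation}
where $\widehat P$ is the exponential generating function of the connected structures.

A path between particles in the incidence graph yields an alternating walk, and so does a cycle. As the system is feedback-free, a connected structure is a tree whose particles have distinct types. Hence $\widehat P=\sum_S\gamma_St^S$, where $\gamma_S$ is the total weight of these trees on $S$.

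Root such a tree at $v\in S$. The root is the parent of $m$ blocks, and every other particle is the parent of $m-1$ blocks. The weight of the tree is therefore
\[
\lambda_v\prod_{\text{blocks }(i,T)}\frac{\gamma^i_T}{\lambda_{\text{parent of }(i,T)}},
\]
which is $\lambda_v$ times the probability that the cascade from $v$ draws exactly these shocks. Consequently $\gamma_S=\lambda_v\Pr(S_v=S)$ and $\sum_{S\ni v}\gamma_S=\lambda_v$. For the same reason, the trees containing a given block $(i,T)$ have total weight $\gamma^i_T$.

A tree on $S$ with $n$ blocks has $|S|+n$ nodes and $m|S|$ edges, so $1=n-(m-1)|S|$. Multiplying by the weight and summing over all trees, we obtain
\[
\widehat P(\one)=\sum_iP^i(\one)-(m-1)\sum_v\lambda_v=-\log c.
\]
By \eqref{eq:conn}, $b$ is the common-shock pmf with rates $\gamma_S$. In \eqref{eq:rep}, the numbers of occurrences of the various sets $S$ are independent Poisson variables with these same rates. This proves \eqref{eq:bethe}, which is a factorization over cliques of $\G$.
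\end{proof}

\begin{rem}\label{r:feedback}
Identity \eqref{eq:conn} holds for every local system, as an identity of formal power series. Suppose that the $p_i$ are positive and that an alternating walk returns to $v_0$. Choose a shock for each link, chain these shocks using new particles at each step, and complete the partitions by singletons. This gives a connected structure of positive weight with two particles of type $v_0$. So, for positive $p_i$, the series $\widehat P$ is multi-affine only if the system is feedback-free.
\end{rem}

\begin{ex}[Trees]\label{ex:tree}
Let the cliques be the edges of a tree. On the edge $e=\{u,v\}$, take the bivariate Poisson pmf whose joint shock has rate $\alpha_e\sqrt{\lambda_u\lambda_v}\le\min(\lambda_u,\lambda_v)$. Alternating walks do not backtrack, so the system is feedback-free. The draws are Bernoulli trials, and \eqref{eq:bethe} is the pmf of the thinning model of \cite{ccdm}. For equal means it is that of \cite{ccm}.
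\end{ex}

\begin{ex}[Networks]\label{ex:line}
Let $\V$ be the set of arcs of an acyclic directed network, two arcs being adjacent in $\G$ when they share a node. The arcs at a node form a clique. As its shocks, allow the singletons and the pairs made of one entering and one leaving arc. An alternating walk follows a directed path, forwards or backwards, so the system is feedback-free.

For instance, let arc 1 branch into arcs 2 and 3, let these continue as 4 and 5, and let 4 and 5 merge into 6. Then
\[
p_{\bN}(x)=\frac{p_1(x_1,x_2,x_3)\,p_2(x_2,x_4)\,p_3(x_3,x_5)\,p_4(x_4,x_5,x_6)}{\pi_{\lambda_2}(x_2)\,\pi_{\lambda_3}(x_3)\,\pi_{\lambda_4}(x_4)\,\pi_{\lambda_5}(x_5)}
\]
has total mass one and Poisson marginals, although $2,4,5,3$ is a chordless cycle. Square and hexagonal networks similarly give fields on pieces of the checkerboard and kagome lattices.
\end{ex}

\section{Joint probability generating function and covariance}\label{s:pgf}

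Formula \eqref{eq:rep} is an exact sampling procedure. The cascades also give the pgf by a recursion. For $v\in\Cl_i$, set
\begin{equation}\label{eq:eta}
\eta^i_v(t)=\sum_{T\ni v}\frac{\gamma^i_T}{\lambda_v}\prod_{j\in T\setminus\{v\}}s^i_j(t),\qquad s^i_v(t)=t_v\prod_{i'\ne i:\ v\in\Cl_{i'}}\eta^{i'}_v(t),
\end{equation}
the sum being over shocks of $p_i$. The recursion follows alternating walks, so it terminates.

\begin{theorem}[Generating function and inverse covariance]\label{th:pgf}
The vector $\bN$ of Theorem~\ref{th:rep} has pgf
\[
\mathcal P_{\bN}(t)=\exp\Big\{\sum_{v\in\V}\lambda_v(t_v-1)\prod_{i:\,v\in\Cl_i}\eta^i_v(1,\dots,1,t_{v+1},\dots,t_d)\Big\}.
\]
Suppose the $p_i$ are positive, with covariance matrices $\Sigma_i$. Then the covariance matrix $\Sigma$ of $\bN$ satisfies
\[
\Sigma^{-1}=\sum_{i=1}^m\big[\Sigma_i^{-1}\big]-\operatorname{diag}\Big(\frac{m_v-1}{\lambda_v},\ v\in\V\Big),
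\]
where $[\,\cdot\,]$ denotes completion by zeros to a $d\times d$ matrix.
\end{theorem}

\begin{proof}
Conditioning on the first draws shows that $\one_{S_v}$ has pgf $t_v\prod_i\eta^i_v$. By Theorem~\ref{th:rep}, the rate polynomial of $\bN$ thus satisfies $\partial_vP=\lambda_v\prod_i\eta^i_v$. The first formula follows by changing one coordinate at a time in $P(t)-P(\one)$.

Put $\xi_v=t_v\partial_vP$. From \eqref{eq:eta},
\[
\xi_v=s^i_v\,(\partial_vP^i)(s^i)\quad(v\in\Cl_i),\qquad \log t_v=\sum_{i:\,v\in\Cl_i}\log s^i_v-(m_v-1)\log(\xi_v/\lambda_v).
\]
At $t=\one$ we have $s^i=\one$, $\xi=\lambda$ and $\mathrm d\xi=\Sigma\,\mathrm dt$, and the first identity gives $\mathrm d\xi_{\Cl_i}=\Sigma_i\,\mathrm ds^i$. Substituting into the differential of the second identity proves the claim.
\end{proof}

\section{Conditional independence}\label{s:ci}

We now start from an arbitrary positive common-shock vector, with rate polynomial $P$. In this section and in the appendices, we tilt $P$ so that every singleton has rate one. Write $P_v=\partial_vP$, so that $P_v(0)=1$.

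For a polynomial $f$, let $\var(f)$ be the set of $j$ such that $f$ involves $t_j$, and let $f|_I$ be obtained by setting the variables outside $I$ to zero. The factors of a multi-affine polynomial involve disjoint sets of variables. Hence a factor $Q$ of $P_v$ with $Q(0)=1$ equals $P_v|_{\var(Q)}$. In particular it has nonnegative coefficients, even if the factorization is carried out over $\CC$.

\begin{deff}[Balanced colouring]
A colouring of $P$ assigns a real number $\kappa(v,j)$ to each ordered pair with $j\in\var(P_v)$, in such a way that $\kappa(v,\cdot)$ is constant on the variables of each irreducible factor of $P_v$. It is balanced if, for every shock $T$, the sum
\begin{equation}\label{eq:bal}
g_T=\sum_{v\in T\setminus\{j\}}\kappa(v,j)
\end{equation}
is the same for all $j\in T$.
\end{deff}

A colouring allows shocks to be \emph{cut} and \emph{glued}. Suppose that $T_1\cap T_2=\{y\}$, and that $\kappa(y,\cdot)$ takes disjoint sets of values on $T_1\setminus\{y\}$ and $T_2\setminus\{y\}$. The factorization of $P_y$ gives $\gamma_{T_1\cup T_2}=\gamma_{T_1}\gamma_{T_2}$. So $T_1\cup T_2$ is a shock if and only if $T_1$ and $T_2$ both are.

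\begin{lem}\label{l:sep}
Let $\kappa$ be balanced, and let $y,z,j$ be distinct vertices of a shock. If $\kappa(y,z)\ne\kappa(y,j)$, then $\kappa(z,y)=\kappa(z,j)$.
\end{lem}

\begin{proof}
Take a counterexample whose shock $T$ has minimal size, and fix its vertex $j$. For $y\in T\setminus\{j\}$, let
\[
I_y=\{i\in T\setminus\{y\}:\kappa(y,i)=\kappa(y,j)\}.
\]
Call two distinct vertices $y,z\in T\setminus\{j\}$ \emph{opposed} if $z\notin I_y$ and $y\notin I_z$. By assumption, an opposed pair exists.

Let $y,z$ be opposed. Cutting $T$ at $y$ gives the shocks $I_y\cup\{y\}$ and $T\setminus I_y$. Cutting the latter at $z$ gives the shock $T\setminus(I_y\cup I_z)$. Gluing $I_y\cup\{y\}$ back at $y$ gives the shock $T\setminus(I_z\setminus I_y)$, which contains $y,z,j$. By minimality $I_z\subseteq I_y$, and by symmetry $I_z=I_y$. We may also cut $T$ at $y$ so as to keep only the colours $\kappa(y,z)$ and $\kappa(y,j)$. Minimality then shows that $\kappa(y,\cdot)$ is constant on $T\setminus(I_y\cup\{y\})$. Write this constant as $\kappa(y,j)-\delta_y$, where $\delta_y\ne0$.

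Fix an opposed pair, with common set $I$, and let $M=\{y\in T\setminus I:I_y=I\}$. Then $|M|\ge2$, and any two elements of $M$ are opposed. If $y\in M$ and $z\in T\setminus(I\cup M)$, then $y$ and $z$ are not opposed, so $\kappa(z,y)=\kappa(z,j)$.

For $y\in M$, evaluating \eqref{eq:bal} at $y$ gives $g_T=g_{T\setminus I}+g_{I\cup\{y\}}$. Evaluating $g_T$ and $g_{I\cup\{y\}}$ at $j$ instead, we find
\[
0=\sum_{z\in T\setminus(I\cup\{y\})}\big(\kappa(z,j)-\kappa(z,y)\big)=\sum_{z\in M\setminus\{y\}}\delta_z .
\]
This holds for every $y\in M$. The $\delta_z$ are therefore all equal, and so they vanish, a contradiction.
\end{proof}

For a value $a$ of $\kappa$, let $\Cl_a$ be the set of $v$ such that $\kappa(v,\cdot)$ takes the value $a$. Let $P^a$ be the sum of the terms $\gamma_Tt^T$ over the shocks $T\subseteq\Cl_a$ in which all ordered pairs have colour $a$. This includes the singletons of $\Cl_a$.

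\begin{theorem}[Factorization]\label{th:fact}
For every balanced colouring, $Z_P(x)=\prod_aZ_{P^a}(x_{\Cl_a})$ for all $x\in\mathbb N^d$.
\end{theorem}

\begin{proof}
Suppose that $\kappa(y,\cdot)$ takes several values. Write $P_y=\prod_aQ_a$, grouping the irreducible factors by colour, with $Q_a(0)=1$. Replace $y$ by one copy $y_a$ for each of these colours, and put
\[
\widetilde P=P|_{\V\setminus\{y\}}+\sum_at_{y_a}Q_a .
\]
Since $k!\,[t_y^k]\,\mathrm e^P=\prod_aQ_a^k\cdot\exp(P|_{\V\setminus\{y\}})$, we have $Z_P(x)=Z_{\widetilde P}(\tilde x)$, where $\tilde x$ repeats $x_y$ at every copy of $y$. The shocks of $\widetilde P$ are the shocks of $P$ that avoid $y$ or on which $\kappa(y,\cdot)$ is constant, with $y$ renamed and with the same rates. They inherit the values of $\kappa$, and \eqref{eq:bal} still holds.

We check that the inherited values form a colouring. This is clear at the copies $y_a$, and at vertices outside $\var(P_y)$. Let $z\in\var(Q_a)$. Then $\widetilde P_z$ is obtained from $P_z$ by the substitution $t_y=t_{y_a}/\prod_{a'\ne a}Q_{a'}$. If $j\in\var(Q_{a'})$ with $a'\neq a$, then $y,z,j$ lie in a shock by gluing, and Lemma~\ref{l:sep} gives $\kappa(z,j)=\kappa(z,y)$. The substitution thus changes only the factor of $P_z$ of colour $\kappa(z,y)$, and it introduces no variable of the other factors. The new factor is a polynomial, since its product with a nonzero polynomial in other variables is $\widetilde P_z$. So $\widetilde P_z$ factorizes according to colours, as required.

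After each vertex has been split at most once, every $\kappa(v,\cdot)$ is a constant $a_v$. For $|T|\ge2$, condition \eqref{eq:bal} now reads $g_T=\sum_{v\in T}a_v-a_j$, so all vertices of a shock have the same colour. Up to isolated vertices, which contribute a factor one to $Z$, the final polynomial is a sum of copies of the $P^a$ in disjoint variables. The result follows.
\end{proof}

The balanced colourings form a real vector space. Choose an element $\kappa^*$ outside those of the finitely many subspaces $\{\kappa:\kappa(v,j)=\kappa(v',j')\}$ that are proper. Then $\kappa^*$ gives two pairs the same colour only if every balanced colouring does. The sets $\Cl_a$ defined by $\kappa^*$ do not depend on this choice, and we call them the \emph{prime sets} of $P$. They are found by factoring the $d$ polynomials $P_v$ and solving the linear system \eqref{eq:bal}.

\begin{theorem}[Conditional independence]\label{th:ci}
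Let $\bN$ be a positive common-shock vector and let $u\ne w$. Then $N_u$ and $N_w$ are conditionally independent given the other components if and only if no prime set contains both $u$ and $w$.
\end{theorem}

\begin{proof}
If no prime set contains both, Theorem~\ref{th:fact} writes the pmf as a product of factors none of which involves both $x_u$ and $x_w$. Conversely, assume the conditional independence. Theorems~\ref{th:tensor} and~\ref{th:colour} of the appendices give a balanced colouring with $\kappa(u,\cdot)=1$ and $\kappa(w,\cdot)=0$. Hence $\kappa^*(u,\cdot)$ and $\kappa^*(w,\cdot)$ have no value in common.
\end{proof}

\section{Completeness of the family}\label{s:complete}

We can now prove the converse of Theorem~\ref{th:rep}.

\begin{theorem}[Completeness]\label{th:complete}
Let $\G$ be any finite graph and let $\lambda\in(0,\infty)^d$. The following are equivalent:
\begin{enumerate}
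\item[\rm(a)] $\bN$ is a positive, infinitely divisible MRF on $\G$, with $N_v\sim\mathrm{Poisson}(\lambda_v)$ for every $v$;
\item[\rm(b)] $\bN$ is distributed as \eqref{eq:rep}, for a feedback-free local system on $\G$ with means $\lambda$ and positive $p_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:rep} shows that (b) implies (a). Assume (a), so that $\bN$ is a positive common-shock vector. By Theorem~\ref{th:ci}, its prime sets $\Cl_a$ are cliques of $\G$. By Theorem~\ref{th:fact}, $Z_P=\prod_aZ_{P^a}$. Tilt each $P^a$ to have means $(\lambda_v,\,v\in\Cl_a)$. This defines a local system with positive pmfs.

For this system, the right-hand side of \eqref{eq:bethe} is proportional to $r^xZ_P(x)/x!$ for some $r\in(0,\infty)^d$. Hence the series $\widehat P$ of \eqref{eq:conn} is a tilt of $P$, and the system is feedback-free by Remark~\ref{r:feedback}. By Theorem~\ref{th:rep}, this tilt has means $\lambda$. The rate polynomial of $\bN$ is also a tilt of $P$ with means $\lambda$, so the two coincide.
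\end{proof}

In particular, for every field as in (a), the inverse covariance matrix vanishes at nonadjacent pairs, by Theorem~\ref{th:pgf}.

\begin{rem}\label{r:pos}
Theorem~\ref{th:rep} does not require positivity, but the converse does. Let $X,Y,L,L'$ be independent Poisson variables with positive means. Given these, let $B,B'$ be independent Binomial$(X,1/2)$ variables. Then $(X+Y,\,Y,\,B+L,\,B'+L')$ is an infinitely divisible MRF on the complete graph on four vertices with the edge $\{3,4\}$ removed. Its polynomial $\partial_1P=\mathrm E[X](1+t_3)(1+t_4)/4+\mathrm E[Y]t_2$ is irreducible. In a representation \eqref{eq:rep} we would have $\partial_1P=\lambda_1\prod_i\eta^i_1$, so all links at vertex 1 would have one colour. The corresponding clique would contain both 3 and 4, because $\{1,3\}$ and $\{1,4\}$ are shocks. This is impossible.
\end{rem}

The next result explains why the thinning construction cannot be extended to a square grid without giving up one of its properties.

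\begin{cor}[Triangle-free graphs]
If $\G$ has no triangle, every positive, infinitely divisible MRF on $\G$ with Poisson marginals consists of independent thinning models, as in Example~\ref{ex:tree}, on the trees of a forest contained in $\G$. On a tree with equal means, the only such fields are those of \cite{ccm}.
\end{cor}

\begin{proof}
Apply Theorem~\ref{th:complete}. Each clique has at most two vertices, and a pmf $p_i$ without a link cancels from \eqref{eq:bethe}. Two links on the same edge, or a cycle of links, would form an alternating walk returning to its origin. So the links form a forest, with one bivariate Poisson pmf on each edge.
\end{proof}

Graphs with triangles allow much more. Call $\G$ \emph{realizable} if it is the minimal graph of some positive common-shock vector. By tilting, the means of that vector can then be prescribed freely.

\begin{cor}[Realizable graphs]
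A graph is realizable if and only if its edge set is the union of the complete graphs on the vertex sets of connected graphs $\mathcal H_1,\dots,\mathcal H_m$ such that, when the edges of $\mathcal H_i$ are taken as the links of colour $i$, no alternating walk returns to its origin. In particular, every finite graph is an induced subgraph of a realizable graph.
\end{cor}

\begin{proof}
For necessity, take the system built in the proof of Theorem~\ref{th:complete}, and let the $\mathcal H_i$ be the connected components of the links of each colour. Components of one colour are disjoint, so recolouring them creates no alternating walk. The pmf factorizes over their vertex sets, and these sets are cliques of the minimal graph by Theorem~\ref{th:ci}.

For sufficiency, give the vertices of $\mathcal H_i$ rate one and its edges rate $\theta_i>0$. Tilt these polynomials $P^i$ to common means and apply Theorem~\ref{th:rep}. Up to single-vertex factors, the resulting pmf is $Z=\prod_iZ_{P^i}$. Let $u,w$ be distinct vertices of $\mathcal H_i$, joined in $\mathcal H_i$ by a shortest path with $k$ edges and interior $I$. Their conditional independence would force the polynomial
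\[
Z(\one_{I\cup\{u,w\}})Z(\one_I)-Z(\one_{I\cup\{u\}})Z(\one_{I\cup\{w\}})
\]
to vanish at $\theta$. When the other $\theta_{i'}$ are zero, this polynomial equals $f_{k+1}f_{k-1}-f_k^2$, where $f_0=f_1=1$ and $f_{n+1}=f_n+\theta_if_{n-1}$. By induction, that is $(-1)^{k-1}\theta_i^k\neq0$. So for generic $\theta$ all such pairs are adjacent in the minimal graph.

Finally, given any graph, add a vertex $z_e$ for each edge $e=\{u,v\}$ and let $\mathcal H_e$ be the path $u,z_e,v$. No $z_e$ can be interior to an alternating walk. Such a walk thus has one link, or has the form $z_e,u,z_{e'}$ with $e\ne e'$, and it does not return.
\end{proof}

The graph of Example~\ref{ex:line} is thus realizable whenever each node of degree at least two has both an entering and a leaving arc.

\section{Conclusion}

The thinning construction on trees is a special case of a construction on general graphs that retains the prescribed Poisson marginals, infinite divisibility, exact sampling, and the explicit pmf and pgf. Among positive distributions, this construction gives every infinitely divisible MRF with Poisson marginals. Cycles are allowed in the graph, provided that no event can travel around one and return to its origin. We have not classified the fields whose pmf has zeros. Remark~\ref{r:pos} shows that they involve an additional mechanism, in which a shock count is recovered as a difference of observed counts.

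\appendix

\section{A tensor decomposition}\label{a:tensor}

Let $P$ be as in Section~\ref{s:ci} and put $\xi_v=t_vP_v$. The Jacobian matrix of $t\mapsto\xi$ at $0$ is the identity. Hence $K=\CC(t_1,\dots,t_d)$ is a finite extension of the rational function field $F=\CC(\xi_1,\dots,\xi_d)$.

\begin{theorem}[Tensor decomposition]\label{th:tensor}
Suppose $N_u$ and $N_w$ are conditionally independent given the other components. Then there are intermediate fields $K_1,K_2$ such that $K=K_1\otimes_FK_2$, $t_u\in K_1$, $t_w\in K_2$, and every $t_v$ is a product $\alpha_v\beta_v$ with $\alpha_v\in K_1$ and $\beta_v\in K_2$.
\end{theorem}

The proof combines known tools. The module of Step~1 is the algebraic Mellin transform of \cite{ls}. The operators $\psi_v$ of Step~2 are its $p$-curvatures; see \cite{vdps} for difference equations in characteristic $p$, and \cite{tv} for a related link between $p$-curvature and critical point equations. Step~3 follows the idea of \cite{clifford}. We also use the Bertini--Noether theorem \citep[Proposition~9.4.3]{fj}: an absolutely irreducible polynomial over an integral domain remains absolutely irreducible modulo every prime ideal that avoids a certain nonzero element.

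\begin{proof}
\emph{Step 1: the difference module.} On Laurent polynomials, consider the commuting operators $x_v=t_v\partial_v+\xi_v$. Replacing $f$ by $x_vf$ multiplies the coefficient of $t^k$ in $f\mathrm e^P$ by $k_v$. With $e_v$ the $v$th unit vector, we have $t_vh(x)=h(x-e_v)t_v$. So the $t_v$ act as commuting semilinear bijections of the $\CC(x)$-vector space
\[
\M=\CC(x)\otimes_{\CC[x]}\CC[t^{\pm1}].
\]
Let $\ee\in\M$ be the class of $1$. It is nonzero, because the coefficients $c(k)$ of $\mathrm e^P$ are positive on $\mathbb N^d$. The vectors $t^k\ee$ span $\M$, and $x_v\ee=\xi_v(t)\ee$.

The dimension of $\M$ is finite. Indeed, suppose Laurent polynomials $f_1,\dots,f_r$ are independent in $\M$. Then the $x^af_i$, $|a|\le n$, are $r\binom{n+d}{d}$ linearly independent Laurent polynomials with exponents in a cube of side $n+O(1)$. Hence $r\le d!$.

\smallskip
\emph{Step 2: reduction modulo $p$.} Let $L$ be the Galois closure of $K/F$, with group $\Gamma$, and let $\Omega\subset L^d$ be the set of conjugates of the vector $t$. Write $L=F(z)$. The conjugates of $z$ and the coordinates of the elements of $\Omega$ are polynomials in $z$ over $F$.

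Fix a basis of $\M$. Take a finitely generated subring of $\CC$ containing the coefficients of the data just listed, of the minimal polynomial of $z$, of $P$, of $\ee$, of the matrices of the $t_v^{\pm1}$, and of any further finite set of vectors and matrices over $\CC(x)$. Its quotient by a maximal ideal is a finite field $\FF$, of some characteristic $p$. By first inverting finitely many elements, we can keep any finite set of nonzero polynomials and integers nonzero. With the Bertini--Noether theorem, applied to the minimal polynomial of $z$, we can thus arrange the following:
\begin{itemize}
\item all identities and ranks among the chosen data are preserved, and $p>|\Gamma|$;
\item the reduction of $L$ is a Galois extension of $\FF(\xi)$ with group $\Gamma$, and reduction identifies the $\Gamma$-set $\Omega$ with the set of conjugates of $t$ over $\FF(\xi)$;
\item for $a,b,a',b'\in\Omega$ and $v\in\V$, the relation $a_vb_v=a'_vb'_v$ holds after reduction only if it holds in $L$.
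\end{itemize}
Denote reductions by bars. On $\overline\M$, the operators $\psi_v=t_v^p$ are $\FF(x)$-linear.

On $\FF[t^{\pm1}]$ we have $x_v=t_v(\partial_v+P_v)$, and $\partial_v$ commutes with $P_v$. Therefore
\[
x_v^p-x_v=x_v(x_v-1)\cdots(x_v-p+1)=t_v^p(\partial_v+P_v)^p=\xi_v^p .
\]
This identifies $F'=\FF(\xi_1^p,\dots,\xi_d^p)$ with a subfield of index $p^d$ in $\FF(x)$. Let $K'=\FF(t_1^p,\dots,t_d^p)$. The Frobenius map identifies $\FF(t)/\FF(\xi)$ with $K'/F'$. Since $p\nmid|\Gamma|$, the algebra $\KK=\FF(x)\otimes_{F'}K'$ is a field. The conjugates of $\psi$ over $\FF(x)$ again form the $\Gamma$-set $\Omega$, with the same relations $a_vb_v=a'_vb'_v$.

Now
\[
\FF(x)\otimes_{\FF[x]}\FF[t^{\pm1}]=F'\otimes_{\FF[\xi^p]}\FF[t^{\pm1}]=\FF(t)
\]
has dimension $p^d$ over $K'$, and hence dimension one over $\KK$. The map $f\mapsto f(t)\ee$ commutes with the $x_v$ and the $t_v$, and induces a surjection of this space onto $\overline\M\ne0$. We conclude that:
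\begin{enumerate}
\item[(i)] the $\psi_v$ generate a copy of $\KK$ in $\operatorname{End}\overline\M$, over which $\overline\M$ has dimension one, so that $\KK$ is its own commutant;
\item[(ii)] if $(\zeta_v\psi_v)_v$ is a conjugate of $\psi$ and the $\zeta_v$ are roots of unity, then every $\zeta_v$ equals one.
\end{enumerate}
For (ii), note that $x_v^p-x_v$ is a polynomial with linear part $\psi_v$ in the algebraically independent elements $\psi_1,\dots,\psi_d$.

By (ii), the $\psi_v^k$ generate $\KK$ over $\FF(x)$ for every $k\ge1$. This has a consequence in characteristic zero:
\begin{enumerate}
\item[(iii)] for every $k\geq 1$, the only subspaces of $\M$ stable under all $t_v^k$ are $0$ and $\M$.
\end{enumerate}
Indeed, any other such subspace would reduce, for a suitable $\FF$, to a proper nonzero $\KK$-subspace of $\overline\M$.

\smallskip
\emph{Step 3: a central simple algebra.} Let $\mathfrak B_0$ be the ring of linear endomorphisms of $\M$ commuting with $t_u$, and let $\mathfrak B$ be its $\CC(x)$-span. Conjugation by each $t_v$ preserves both.

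If $\mathfrak r$ is the radical of $\mathfrak B$, then $\mathfrak r\M$ is a proper subspace stable under all $t_v$. So $\mathfrak r=0$ by (iii). The central idempotents of $\mathfrak B$ are finite in number, so they commute with all $t_v^k$ for some $k$. By (iii) they are trivial. Thus $\mathfrak B$ is simple.

Its centre is a finite extension of $\CC(x)$ to which the shifts $x\mapsto x-e_v$ extend. The hypersurface of $\CC^d$ over which this extension ramifies is invariant under $\mathbb Z^d$, and hence empty. By purity of the branch locus and simple connectedness of $\CC^d$, the centre is $\CC(x)$. If $\mathfrak A$ denotes the commutant of $\mathfrak B$, the double centralizer theorem gives
\begin{equation}\label{eq:AB}
\operatorname{End}\M=\mathfrak A\otimes_{\CC(x)}\mathfrak B .
\end{equation}

\smallskip
\emph{Step 4: conditional independence.} The sum of the minimal nonzero $t_u$-stable subspaces of $\M$ is stable under every $t_v$, so it equals $\M$. Thus $\M$ is semisimple under $t_u$. There is therefore a projection $\varpi\in\mathfrak B_0$ onto the span of the vectors $t_u^j\ee$, $j\in\mathbb Z$.

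Extend $c$ by zero to $\mathbb Z^d$. Conditional independence and positivity give $c(k-e_w)=\rho(k)c(k)$ on $\mathbb Z^d$, where $\rho$ does not depend on $k_u$. Suppose that $\sum_jh_j(x)t_u^j\ee=0$. After multiplication by a nonzero polynomial in $x$, this says that $\sum_jh_j(k)c(k-je_u)=0$ for all $k$. Multiplying by $\rho(k)$ gives $\sum_jh_j(x)t_u^jt_w\ee=0$. Hence $t_u^j\ee\mapsto t_u^jt_w\ee$ defines a linear map. Composing it with $\varpi$, we obtain $\theta\in\mathfrak B_0$ with $\theta\ee=t_w\ee$.

\smallskip
\emph{Step 5: the decomposition in characteristic $p$.} Choose a reduction that preserves \eqref{eq:AB}, a basis of $\mathfrak B$ taken from $\mathfrak B_0$, the invariance of $\mathfrak B$ under the $t_v$, and the properties of $\varpi$ and $\theta$. Then $\overline{\mathfrak A}$ and $\overline{\mathfrak B}$ are central simple, and each is the commutant of the other.

Conjugation by $\psi_v$ is a linear automorphism of $\overline{\mathfrak B}$. By the Skolem--Noether theorem, $\psi_v=a_vb_v$ with $a_v\in\overline{\mathfrak A}$ and $b_v\in\overline{\mathfrak B}$. Fix $v$. Since $\psi_v\psi_j=\psi_j\psi_v$, there are scalars $\zeta_j$ with $a_va_j=\zeta_ja_ja_v$. Taking determinants shows that they are roots of unity. Conjugation by $a_v$ sends each $\psi_j$ to $\zeta_j\psi_j$, so $\zeta_j=1$ by (ii). By (i), $a_v$ and $b_v$ lie in $\KK$. It follows that
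\[
\KK=\KK_1\otimes_{\FF(x)}\KK_2,\qquad \KK_1=\KK\cap\overline{\mathfrak A},\quad \KK_2=\KK\cap\overline{\mathfrak B}.
\]

The operator $\psi_u$ commutes with $\overline{\mathfrak B}$, so $\psi_u\in\KK_1$. Next, put $\theta_j=t_w^j\bar\theta t_w^{-j}$ and $\Theta=\theta_{p-1}\cdots\theta_0\in\overline{\mathfrak B}$. Then $\Theta\ee=\psi_w\ee$, and both $\Theta$ and $\psi_w$ are linear and commute with $t_u$. Hence
\[
a_w\otimes b_w\bar\varpi=\psi_w\bar\varpi=1\otimes\Theta\bar\varpi .
\]
As $b_w\bar\varpi\ne0$, the element $a_w$ is a scalar, and $\psi_w\in\KK_2$.

\smallskip
\emph{Step 6: return to characteristic zero.} Embeddings of $\KK$ correspond to pairs of embeddings of $\KK_1$ and $\KK_2$. So $\Omega$ is a product $\Omega_1\times\Omega_2$ of $\Gamma$-sets. After reduction, its elements $t^{ij}$ satisfy
\[
t^{ij}_vt^{i'j'}_v=t^{ij'}_vt^{i'j}_v\quad(v\in\V),\qquad t_u^{ij}=t_u^{ij'},\qquad t_w^{ij}=t_w^{i'j}.
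\]
By Step~2, these relations hold in $L$. Let $K_1$ and $K_2$ be the fixed fields of the stabilizers of the two indices of $t\in\Omega$. Then $K=K_1K_2$ and $[K_i:F]=|\Omega_i|$, so $K=K_1\otimes_FK_2$. Moreover $t_u\in K_1$ and $t_w\in K_2$. After extension of scalars to $L$, the tensor $t_v$ is represented by the matrix $(t_v^{ij})$, which has rank one. So $t_v$ has rank one over $F$.
\end{proof}

\section{From the decomposition to a colouring}\label{a:colour}

\begin{theorem}[Colouring]\label{th:colour}
Under the conclusion of Theorem~\ref{th:tensor}, $P$ has a balanced colouring with values in $\{0,1\}$ such that $\kappa(u,\cdot)=1$ and $\kappa(w,\cdot)=0$.
\end{theorem}

\begin{proof}
By a \emph{factor} of a rational function we mean an irreducible factor of its reduced numerator or denominator. Call a family $(A_v)$ of nonzero elements of $K$ \emph{exact} if $\sum_v\xi_v\,\mathrm dA_v/A_v=\mathrm dG$ for some $G\in K$. For such a family and an irreducible polynomial $E$, let $\mu_v(E)$ be the order of $A_v$ along $E$, and put $\ell_E=\sum_v\mu_v(E)\xi_v$. Then $\mathrm dG=\sum_E\ell_E\,\mathrm dE/E$. A pole of $G$ would give $\mathrm dG$ a pole of order at least two. Hence
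\begin{equation}\label{eq:res}
G\text{ is a polynomial, and }E\text{ divides }\ell_E\text{ for every }E.
\end{equation}

\smallskip
\emph{Step 1: a multiplicative splitting of $P_v$.} Let $n=[K:K_1]$, and let $A_v\in\alpha_v^nF$ be the norm of $t_v$ from $K$ to $K_1$. Summing the conjugates over $K_1$ of the identity $\sum_v\xi_v\,\mathrm dt_v/t_v=\mathrm dP$ shows that $(A_v)$ is exact.

Let $E$ be a factor of some $A_v$ with $E(0)=0$. Since $\ell_E$ has a nonzero linear part, the polynomial $\ell_E/E$ does not vanish at $0$. Also, the family $(\ell_E^{\mu_v(E)})_v$ lies in $F$ and is exact, with $G=\ell_E$. Taking the product over these $E$, set
\[
R_v=c_vA_v^{-1}\prod_{E(0)=0}\ell_E^{\mu_v(E)},\qquad R'_v=P_v^n/R_v .
\]
No factor of $R_v$ or $R_v'$ vanishes at $0$, and we choose the constant $c_v$ so that $R_v(0)=R'_v(0)=1$. The family $(R_v)$ is exact, $R_v\in K_1$, and $R'_v\in\beta_v^{-n}F\subseteq K_2$.

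We claim that every factor $E$ of $R_v$ or $R'_v$, normalized by $E(0)=1$, satisfies
\begin{equation}\label{eq:restr}
E=P_v|_{\var(E)};\quad\text{in particular, } v\notin\var(E).
\end{equation}
This is known for factors of $P_v$, so let $E$ be a factor of $R_v$. Applying \eqref{eq:res} to $(R_j)$ gives $\sum_j\mu_j\xi_j=EE'$ with $\mu_v\ne0$. The left side is multi-affine, so $E$ and $E'$ have disjoint variables. Moreover $E'(0)=0$, and $E'$ has linear part $\sum_j\mu_jt_j$. Thus $\mu_j=0$ for $j\in\var(E)$. Restricting to $\var(E)\cup\{v\}$ gives $\mu_vt_vP_v|_{\var(E)}=\mu_vt_vE$, which is \eqref{eq:restr}.

\smallskip
\emph{Step 2: mixing two points of a fibre.} The integral closure of $\CC[\xi]$ in $K_i$ is contained in $\CC[t]$. It defines a normal affine variety $B_i$ of dimension $d$, and a morphism $\phi_i:\CC^d\to B_i$ through which $\xi$ factors. Let $U\ni0$ be the Zariski open set where the Jacobian determinant of $\xi$ and all factors of all $R_v,R'_v$ are nonzero. No $P_v$ vanishes on $U$.

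At $a\in U$, the map $\phi_i\circ\xi^{-1}$ is a local section of $B_i\to\CC^d$. Its image is a $d$-dimensional analytic germ, and a normal variety is analytically irreducible at each point. So $\phi_i$ is a local biholomorphism at $a$. This gives the following property.
\begin{quote}
$(*)$\ If $f\in K_i$ is regular and nonzero on $U$, and $\phi_i(h)=\phi_i(a)$ with $a\in U$, then $f$ is regular at $h$ and $f(h)=f(a)\ne0$.
\end{quote}

Next, let $a,b\in U$ with $\xi(a)=\xi(b)$. We claim that there is a point $c\in\CC^d$ with
\begin{equation}\label{eq:mix}
\phi_1(c)=\phi_1(a),\qquad\phi_2(c)=\phi_2(b),\qquad c_j^n=b_j^n\,R_j(b)/R_j(a)\quad(j\in\V).
\end{equation}
The local inverses of $\xi$ at $a$ and $b$ give $F$-embeddings $\iota_a,\iota_b$ of $K$ into the field of meromorphic germs at $\xi(a)$. Since $K=K_1\otimes_FK_2$, there is an embedding $\iota$ equal to $\iota_a$ on $K_1$ and to $\iota_b$ on $K_2$. As $t_j^nR_j=\xi_j^n/R'_j\in K_2$, we have $\iota(t_j)^n=\iota_b(t_j^nR_j)/\iota_a(R_j)$. This germ is holomorphic, and hence so is $\iota(t_j)$. The values $c_j$ of the $\iota(t_j)$ at $\xi(a)$ satisfy \eqref{eq:mix}. The same statement holds with $(K_1,R)$ and $(K_2,R')$ interchanged.

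\smallskip
\emph{Step 3: a hypersurface with dense image.} Fix $v$ and a factor $E$ of $R_v$ or $R'_v$. Let $S$ be a minimal nonempty set such that $t^S$ occurs in $E$, and put $W=S\cup\{v\}$. By \eqref{eq:restr},
\[
E|_W=P_v|_W=q,\qquad\text{where } q=1+\gamma_Wt^S .
\]
Regard $\CC^S\subset\CC^W$ as coordinate subspaces of $\CC^d$. The map $\xi$ sends each of them dominantly to itself. It sends the irreducible hypersurface $H=\{t\in\CC^W:q(t)=0\}$ into $\CC^S$. We show that $\xi(H)$ is dense in $\CC^S$.

On $H$ we have $\xi_j=t_j\partial_j(P|_S)-t_v$ for $j\in S$. Write tangent vectors as $\mathrm dt_j=t_j\nu_j$, and put $\nu(T)=\sum_{j\in T}\nu_j$, so that $\nu(S)=0$. The differential of $\xi|_H$ is bijective if the quadratic form
\[
\sum_{\emptyset\ne T\subsetneq S}\gamma_Tt^T\nu(T)^2
\]
is nondegenerate on $\{\nu(S)=0\}$. For $|S|=1$ there is nothing to check. Otherwise, by the Cauchy--Binet formula, its determinant is a combination with positive coefficients of the products $\prod_{T\in\mathcal B}t^T$. Here $\mathcal B$ ranges over the sets of shocks whose forms $\nu(T)$ are a basis of the dual space. Such bases exist, because singletons are shocks.

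Choose integers $k_j$, $j\in S$, with sum zero, whose sums over the proper nonempty subsets of $S$ are distinct. Substitute $t_j=\tau_jz^{k_j}$ with $\tau\in H$; this curve lies in $H$. A matroid with distinct weights has a unique basis of maximal weight. The highest power of $z$ therefore cannot cancel, which proves density.

\smallskip
\emph{Step 4: each factor belongs to one side.} We show that $E$ has a zero $h$ such that $\phi_1(h)\in\phi_1(U)$ or $\phi_2(h)\in\phi_2(U)$.

Choose $h\in H$ generic. By Step~3, the fibre of $\xi(h)$ in $\CC^S$ is nonempty and contained in $U$. For $j\in S$, the factors of $R_j$ and $R'_j$ restrict on $\CC^W$ to nonzero polynomials free of $t_j$, by \eqref{eq:restr}. These are not divisible by $q$, so they do not vanish at $h$.

Take $h'$ in that fibre, and a sequence $a\to h$ in $U\cap\CC^W$. Inverting $\xi$ near $h'$ gives a sequence $b\to h'$ in $U$ with $\xi(b)=\xi(a)$. Since no $P_j(b)$ vanishes, $b\in\CC^W$. The points $c$ given by \eqref{eq:mix} then also lie in $\CC^W$.

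By \eqref{eq:restr}, $R_v|_W=q^k$ and $R'_v|_W=q^{n-k}$ for some integer $k$. By $(*)$, $R_v(c)=R_v(a)$ and $R'_v(c)=R'_v(b)$. If $k\notin\{0,n\}$, this gives $|q(a)|=|q(c)|=|q(b)|$. That is impossible, since $q(a)\to0$ while $q(b)\to P_v(h')\ne0$.

Interchanging the two sides if necessary, assume $k=0$. Then \eqref{eq:mix} shows that $c_v\to0$ and that the other coordinates of $c$ are bounded. A subsequence converges to a point $h''\in\CC^S$ with $\phi_1(h'')=\phi_1(h)$. In particular $\xi(h'')=\xi(h)$, so $h''\in U$, as required.

\smallskip
\emph{Step 5: the colouring.} By Step~4 and $(*)$, $E$ cannot be a factor both of an element of $K_1$ and of an element of $K_2$ that are regular and nonzero on $U$. So $R_v$ and $R'_v$ have no common factor. Since $R_vR'_v=P_v^n$, we get $R_v=Q_v^n$, where $Q_v$ is a product of some of the irreducible factors of $P_v$.

As $t_w\in K_2$, the function $R_w=P_w^n/R'_w$ lies in both fields. It thus has no factor, and $Q_w=1$. In the same way $R'_u=1$, and $Q_u=P_u$.

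Set $\kappa(v,j)=1$ if $j\in\var(Q_v)$, and $\kappa(v,j)=0$ otherwise. This is a colouring with the required values at $u$ and $w$. Exactness of $(R_v)$ and \eqref{eq:res} give a polynomial $G$ with
\[
t_j\partial_jG=\sum_v\xi_v\,\frac{t_j\partial_jQ_v}{Q_v}=\sum_{T\ni j}\gamma_Tt^T\sum_{v\in T\setminus\{j\}}\kappa(v,j),\qquad j\in\V.
\]
For a shock $T$ and $j\in T$, the inner sum equals $[t^T]G/\gamma_T$, which does not depend on $j$. So $\kappa$ is balanced.
\end{proof}

\end{document}
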